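\documentclass[12pt]{article}

\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Limits of Probability-Free Approximation for the Discrete Sell or Hold Problem with Three Asset Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Du's $V_M/V_L$-approximation for the discrete sell or hold problem
with values $0\le V_S<V_M<V_L$ ignores the scenario probabilities,
and its guarantee holds in each of the $m$ scenarios. We study how far
this guarantee can be improved by offering a menu of first-stage
decisions. We find the exact best ratio for menus of size $m^{o(1)}$.
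Two decisions attain it, and for $V_S=0$ it equals Du's ratio. For
fixed values, $n$ assets and small $\eps$, the menu size needed for
ratio $1-\eps$ is $(nm)^{\Theta(1/\eps^2)}$ in the worst case. The
upper bound gives an approximation scheme for worst-scenario revenue,
and under Gap-ETH the exponent of its running time has optimal order.
If $2V_S\le V_M\le V_L/2$, both exponents are
$\Theta(V_L/(V_M\eps^2))$ with absolute constants.
\end{abstract}

\section{Introduction}
A fund that must raise cash by a given date has to choose which
holdings to sell today and which to keep for later. Its managers may
agree on the market scenarios that can occur and still disagree on how
likely they are, or on how much risk to accept. It is then useful to
have a short list of decisions which contains a good one whichever
view prevails.

The underlying model is the {\it discrete sell or hold problem (DSHP)}
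of He, Ahmed and Nemhauser \cite{H12}, in which $k$ of $n$ assets are
sold over two stages. They proved NP-hardness and obtained the ratio
$\max\{\frac12,\frac kn\}$. Du \cite{Du14} showed that DSHP is easy
when only two values occur and NP-hard when three values
$V_S<V_M<V_L$ occur, and gave a $\frac{V_M}{V_L}$-approximation for the
latter case. For expected revenue under known probabilities, Zhou,
Gu, Du and Sun \cite{ZGDS} recently reached ratio $1-\eps$ in time
$2^{O(1/\eps^2)}$ times a polynomial, and excluded a fully polynomial
scheme unless P$=$NP. Their scheme also handles uncertain
probabilities, under an assumption which makes one distribution the
worst for all decisions.

The algorithm of \cite{Du14} has a property which this scheme does not
share. It never reads the probabilities, and its analysis applies to
every scenario separately. We ask how far the ratio can be improved
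while this property is kept. A single decision cannot beat
$\max\{\frac{V_M}{V_L},\frac{V_S}{V_M}\}$, as one asset and two
scenarios show, so we allow a {\it menu} of decisions. A {\it strong}
menu approximately matches any given decision in all $m$ scenarios at
once. A {\it weak} menu only has to contain an approximately optimal
decision for each probability vector. Put
\[
\kappa=\frac{(V_M-V_S)(V_L-V_M)}{V_M(V_L-V_S)},\quad
\sigma^2=\frac{(V_M-V_S)(V_L-V_M)}{V_M^2},\quad
\Lambda=\frac{V_L}{V_M}.
\]
We prove the following for all rational $0\le V_S<V_M<V_L$.
\begin{itemize}
\item Two decisions give strong ratio $1-\kappa$ and weak ratio
$1/(1+\kappa)$. In either sense, any larger ratio needs
$m^{\Omega(1)}$ decisions. For $V_S=0$ we have $1-\kappa=V_M/V_L$, so
Du's ratio is exactly the threshold.
\item If $\eps\le\kappa/30$, even weak ratio $1-\eps$ needs
$(nm)^{\Omega(\sigma^2/\eps^2)}$ decisions.
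\item If $\eps/\kappa$ is below an absolute constant and Gap-ETH holds,
approximating the best worst-scenario revenue within $1-\eps$ needs
time $(nm)^{\Omega(\sigma^2/\eps^2)}$. So the running time of
\cite{ZGDS} is then unattainable when all distributions on the
scenarios are allowed, even with three fixed values.
\item A strong menu of ratio $1-\eps$ can be computed in time
$(nm)^{O(\Lambda/\eps^2)}$. This exponent matches the last two bounds
in $\eps$, and also in the values when $2V_S\le V_M\le V_L/2$.
\end{itemize}

Strong menus are the approximate Pareto sets of Papadimitriou and
Yannakakis \cite{PY00}, with one objective per scenario. Weak menus
correspond to convex Pareto sets \cite{DY08} and to the portfolios of
Gupta, Moondra and Singh \cite{GMS25}. The general bound of
\cite{PY00} is exponential in the number of objectives, whereas ours is
polynomial for fixed $\Lambda$ and $\eps$. The closest work on the
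worst-scenario objective concerns the cost minimization version, for
which Kasperski and Zieli\'nski \cite{KZ15} prove logarithmic
inapproximability.

Section \ref{sec:f} defines the problem and the two kinds of menus.
Section \ref{sec:c} contains the lower bounds, Section \ref{sec:aa}
gives the matching algorithm, and Section \ref{sec:final} concludes.

\section{The Problem Formulation}\label{sec:f}
Let $A=\{1,\dots,n\}$ be the assets, of which $k$ must be sold. Asset
$i$ has value $c_i$ at the first stage and value $f_{ij}$ in scenario
$j\in\{1,\dots,m\}$ of the second stage. We assume $nm\ge2$. For a
vector $y$ we write $y(S)=\sum_{i\in S}y_i$.

A {\it decision} is a set $X\subseteq A$ with $|X|\le k$, which is sold
at the first stage. Its revenue $R_j(X)$ in scenario $j$ is $c(X)$ plus
the sum of the $k-|X|$ largest values $f_{ij}$ with $i\notin X$. DSHP
maximizes $\sum_jp_jR_j(X)$ for a given probability vector $p$. {\it
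Worst-scenario DSHP} maximizes $\min_jR_j(X)$.

\begin{definition}
Let $0<\rho\le1$. A family $\mathcal M$ of decisions is a strong
$\rho$-menu if for every decision $X$ there is $Y\in\mathcal M$ with
$R_j(Y)\ge\rho R_j(X)$ for all $j$. It is a weak $\rho$-menu if for
every probability vector $p$ it contains a $\rho$-approximate solution
of DSHP.
\end{definition}

A strong $\rho$-menu contains a $\rho$-approximate maximizer of every
nondecreasing, positively homogeneous function of $(R_1,\dots,R_m)$.
Examples are expectations, the minimum and quantiles. In particular,
every strong $\rho$-menu is a weak one.

Throughout, $0\le V_S<V_M<V_L$ are rational and all values are
rationals in $\{V_S\}\cup[V_M,V_L]$. An instance is {\it three-valued}
if all values lie in $\{V_S,V_M,V_L\}$. It is {\it binomial} if
$c_i=V_M$ and $f_{ij}\in\{V_S,V_L\}$ for all $i,j$. We scale so that
$V_M=1$, and put
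\[
a=1-V_S,\qquad b=V_L-1,\qquad w=a+b,\qquad \pi=a/w .
\]
Let $\xi$ equal $b$ with probability $\pi$ and $-a$ otherwise. This is
the return of a fairly priced binomial asset, and
\[
\E\xi=0,\qquad \E\xi^2=\sigma^2=ab=w^2\pi(1-\pi),\qquad
\E\xi^+=\kappa=\sigma^2/w<1 .
\]

We will use two exchange inequalities:
\begin{align}
R_j(X\setminus\{i\})&\ge R_j(X)-(c_i-V_S) &&(i\in X),\label{eq:drop}\\
R_j(X\cup\{i\})&\ge R_j(X)-(V_L-c_i) &&(i\notin X,\ |X|<k).\label{eq:add}
\end{align}
For the first, sell $i$ at the second stage instead. For the second,
cancel the later sale of $i$ if there is one, and any other later sale
if not. By \eqref{eq:drop}, it never helps to sell an asset with
$c_i=V_S$ at the first stage.

We also need the following form of the fourth moment method
\cite{B97}.

\begin{lemma}\label{lem:four}
Let $W$ be a sum of independent variables of mean zero, each at most
$u>0$ in absolute value, and let $v=\E W^2$. Then
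$\E|W|\ge v/\sqrt{3v+u^2}$.
\end{lemma}
\begin{proof}
Expanding gives $\E W^4\le3v^2+u^2v$, and H\"older's inequality gives
$v^3\le(\E|W|)^2\,\E W^4$.
\end{proof}

\section{Lower Bounds with Constraints on Asset Values}\label{sec:c}
\subsection{The Case when the menu is short}
We first find what two decisions achieve. They are Du's decision and
the decision to wait as long as possible. Comparing an early and a late
solution is the usual route to ratio $\frac12$ in two-stage problems
\cite{KS06,H12}. The number $x_0=V_Sb/(a+V_Sb)\in[0,1)$ will be used in
both directions. Since $a+V_Sb=w-ab$, it satisfies
\begin{equation}\label{eq:x0}
1+b(1-x_0)=\frac1{1-\kappa},\qquad V_S+ax_0=\frac{V_S}{1-\kappa}.
\end{equation}

\begin{proposition}\label{prop:two}
Every three-valued instance has two decisions, determined by $c$ and
$k$ alone, which form a strong $(1-\kappa)$-menu and a weak
$\frac1{1+\kappa}$-menu. The better of them is also
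$\frac1{1+\kappa}$-approximate for worst-scenario DSHP.
\end{proposition}
\begin{proof}
Let $A_L$ and $A_M$ be the assets with first-stage values $V_L$ and
$V_M$. If $|A_L|\ge k$, selling $k$ assets of $A_L$ is optimal in every
scenario. Otherwise put $s=\min\{k-|A_L|,|A_M|\}$. Let $Y_0=A_L$, and
let $Y_1$ consist of $A_L$ and $s$ assets of $A_M$.

Consider a decision $X$. We may assume
$A_L\subseteq X\subseteq A_L\cup A_M$. Indeed, assets of value $V_S$
can be removed by \eqref{eq:drop}. A missing asset of $A_L$ can be
added by \eqref{eq:add} if $|X|<k$, and exchanged for a cheaper one if
$|X|=k$. Let $t=|X\cap A_M|\le s$. For every $j$,
\begin{align*}
R_j(X)&\le R_j(Y_0)+at, & R_j(Y_0)&\ge sV_S,\\
R_j(X)&\le R_j(Y_1)+b(s-t), & R_j(Y_1)&\ge s .
\end{align*}
The first line uses \eqref{eq:drop}. The second uses \eqref{eq:add} if
$s=|A_M|$. If instead $s=k-|A_L|$, it follows from
$R_j(Y_1)=|A_L|V_L+s$ and $R_j(X)\le|A_L|V_L+t+(s-t)V_L$.

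If $t\ge x_0s$, the second line and \eqref{eq:x0} give
$R_j(X)\le R_j(Y_1)/(1-\kappa)$ for all $j$. If $t<x_0s$, then
$at\le sV_S\kappa/(1-\kappa)$, and the first line gives the same bound
with $Y_0$. So the menu has strong ratio $1-\kappa$.

Finally, $\min\{at,b(s-t)\}\le\kappa s$. Hence, if $\Psi$ denotes
expected or worst-scenario revenue,
$\Psi(X)\le\max\{\Psi(Y_0),\Psi(Y_1)\}+\kappa s$. The remaining claims
follow from $s\le\Psi(Y_1)$.
\end{proof}

The lower bounds on menus use binomial instances with $k=n$. Such an
instance is an $n\times m$ matrix of returns
$g_{ij}=f_{ij}-1\in\{b,-a\}$. Holding the set $D=A\setminus X$ earns
$n+g_j(D)$ in scenario $j$, where $g_j(D)=\sum_{i\in D}g_{ij}$. Let
$\mu_r=\E(\xi_1+\dots+\xi_r)^+/r$, where the $\xi_l$ are independent
copies of $\xi$.

\begin{lemma}\label{lem:matrix}
Fix an integer $r\ge1$ and $\eta>0$. For all large $m$, and $n=m^3$,
there is a matrix of returns such that
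\begin{itemize}
\item[(i)] $\sum_{j=1}^mg_j(D)^2\le2\sigma^2n^2$ for every $D\subseteq A$;
\item[(ii)] $\max_D\frac1r\sum_{j\in J}g_j(D)\ge(\mu_r-\eta)n$ for every
set $J$ of $r$ scenarios.
\end{itemize}
\end{lemma}
\begin{proof}
Let the entries be independent copies of $\xi$. Each entry of
$g^Tg-\sigma^2nI$ has mean zero and variance at most $nw^4$. By
Markov's inequality, the Frobenius norm of this matrix exceeds
$\sigma^2n$ with probability at most $m^2w^4/(\sigma^4n)=o(1)$. When it
does not, $g^Tg$ has operator norm at most $2\sigma^2n$, which gives
(i).

The maximum in (ii) equals $\sum_i(\frac1r\sum_{j\in J}g_{ij})^+$. This
is a sum of $n$ independent variables in $[0,w]$, each of mean $\mu_r$.
By Hoeffding's inequality, (ii) fails with probability at most
$m^re^{-2\eta^2n/w^2}=o(1)$.
\end{proof}

\begin{theorem}\label{thm:threshold}
Fix $V_S,V_M,V_L$ and $\rho\le1$.
\begin{itemize}
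\item[(a)] If $\rho>1-\kappa$, there are binomial instances with $m$
arbitrarily large on which every strong $\rho$-menu has size
$m^{\Omega(1)}$.
\item[(b)] If $\rho>1/(1+\kappa)$, there are binomial instances with
$m$ arbitrarily large on which every weak $\rho$-menu has size
$\Omega(m)$.
\end{itemize}
The implied constants depend on the values and on $\rho$.
\end{theorem}
\begin{proof}
(a) Let $k=n$, and take all $m=2^n$ patterns of rises and falls as
scenarios. By \eqref{eq:x0}, there are $x\in(x_0,1)$, close to $x_0$,
and $\eta>0$ such that
\[
\rho\,(1+b(1-x))\ge1+\eta,\qquad \rho\,(V_S+ax)\ge V_S+\eta .
\]
Let $X$ contain each asset independently with probability $x$. Fix a
decision $Y$, and let $j$ be the scenario in which exactly the assets
of $Y\setminus X$ rise. Then $R_j(Y)=|Y|+V_S(n-|Y|)$, whatever $X$ is.
On the other hand, $R_j(X)$ is a sum of $n$ independent terms in
$[0,V_L]$. The term of asset $i$ has mean $1+b(1-x)$ if $i\in Y$, and
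mean $V_S+ax$ otherwise. Thus $\E[\rho R_j(X)]\ge R_j(Y)+\eta n$, and
Hoeffding's inequality gives
\[
\Pr[R_j(Y)\ge\rho R_j(X)]\le e^{-2\eta^2n/V_L^2}.
\]
A strong menu has to serve every $X$. Its size is therefore at least
$e^{2\eta^2n/V_L^2}\ge m^{2\eta^2/V_L^2}$.

(b) Choose $\eta>0$ with $\rho(1+\kappa-\eta)\ge1+\eta$, and apply
Lemma \ref{lem:matrix} with $r=1$. Note that $\mu_1=\kappa$. Putting
all probability on scenario $j$, we see that the menu must have a
member whose held set $D$ satisfies $g_j(D)\ge\eta n$. By (i), one set
$D$ does so for at most $2\sigma^2/\eta^2$ scenarios.
\end{proof}

In the original units, the strong threshold is
\[
1-\kappa=\frac{V_M}{V_L}+\frac{V_S(V_L-V_M)^2}{V_MV_L(V_L-V_S)}.
\]
The second term is exactly what a menu of size $m^{o(1)}$ can add to
Du's ratio. For the values $\frac12,1,2$, Du's ratio is $\frac12$, the
strong threshold is $\frac23$ and the weak threshold is $\frac34$.

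\subsection{The Case when the ratio is close to one}
We now spread the probability over $r$ scenarios. The optimal gain is
then of order $\sigma n/\sqrt r$. To collect a fixed share of it, a
decision must be adapted to a fixed share of these $r$ scenarios.

\begin{theorem}\label{thm:size}
There is an absolute constant $\alpha_1>0$ with the following property.
For all $V_S,V_M,V_L$ and $0<\eps\le\kappa/30$, there are arbitrarily
large binomial instances on which every weak $(1-\eps)$-menu has size
at least $(nm)^{\alpha_1\sigma^2/\eps^2}$.
\end{theorem}
\begin{proof}
Let $r=\lfloor\sigma^2/(400\eps^2)\rfloor$ and
$\tau=\sigma/(20\sqrt r)$. We have
$\sigma^2/\eps^2\ge900\,\sigma^2/\kappa^2=900\,w^2/\sigma^2\ge3600$, so
\[
r\ge\frac{\sigma^2}{800\eps^2}\ge\frac{w^2}{\sigma^2},\qquad
\eps\le\tau\le\sqrt2\,\eps\le\frac14 .
\]
Lemma \ref{lem:four} gives $\E|\xi_1+\dots+\xi_r|\ge\sigma\sqrt r/2$.
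The sum has mean zero, so $\mu_r\ge\sigma/(4\sqrt r)=5\tau$. Take the
instance of Lemma \ref{lem:matrix} with $\eta=\tau$.

Let $p$ be uniform on a set $J$ of $r$ scenarios. By (ii) the optimum
is at least $(1+4\tau)n$, and $(1-\eps)(1+4\tau)\ge1+2\tau$. So the
menu has a member whose held set $D$ satisfies
\begin{equation}\label{eq:serve}
\sum_{j\in J}g_j(D)\ge2r\tau n .
\end{equation}

We bound the number of sets $J$ for which a given $D$ satisfies
\eqref{eq:serve}. Let $J_D=\{j:g_j(D)\ge\tau n\}$. By (i),
$|J_D|\le2\sigma^2/\tau^2=800r$. From \eqref{eq:serve}, the
Cauchy--Schwarz inequality and (i),
\[
r\tau n\le\sum_{j\in J\cap J_D}g_j(D)\le n\sqrt{2\sigma^2|J\cap J_D|}.
\]
Hence $|J\cap J_D|\ge s$, where $s=\lceil r/800\rceil$. A uniformly
random $J$ has this property with probability at most
$2^{800r}(r/m)^s$. For large $m$, the menu therefore has at least
$m^{r/1000}=(nm)^{r/4000}$ members. Since $r\ge\sigma^2/(800\eps^2)$,
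the theorem follows.
\end{proof}

\subsection{The Case when only the worst scenario counts}
A large menu does not by itself make any single objective hard to
optimize. We now show that the same exponent is needed in the running
time of every algorithm for worst-scenario DSHP.

We use the {\it Gap Exponential Time Hypothesis (Gap-ETH)}
\cite{D16,MR17} in its usual bounded-occurrence form. It asserts that
there are constants $\delta_0,\eta_0>0$ and $B$ for which the following
problem has no $O(2^{\delta_0N})$-time algorithm. The input is a 3-CNF
formula with $N$ clauses, with each variable in at most $B$ clauses. One
must decide whether it is satisfiable or every assignment violates at
least $\eta_0N$ clauses.

The reduction has two steps. The first expresses the formula by
equations $|Q\cap D|=1$. The second combines many equations into one
scenario, so that small violations add up to a large loss. The second
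step is related to the hardness proof for discrepancy in \cite{CNN11}.
The use of a moderately exponential reduction to bound a running-time
exponent is familiar from \cite{AIM14}. Put $\Delta=6B+1$.

\begin{lemma}\label{lem:part}
From a 3-CNF formula with $N$ clauses and each variable in at most $B$
clauses, one can build in polynomial time a set $U$ with
$N\le|U|\le7N$ and $\Delta$ partitions of $U$, each into $N$ possibly
empty blocks of size at most $8$, with the following properties.
\begin{itemize}
\item[(i)] If the formula is satisfiable, some $D\subseteq U$ meets
every block of every partition exactly once.
\item[(ii)] If every assignment violates at least $\eta N$ clauses,
then for every $D\subseteq U$ some partition has at least
$\eta N/(2\Delta)$ blocks $Q$ with $|Q\cap D|\ne1$.
\end{itemize}
\end{lemma}
\begin{proof}
As usual, clauses are nonempty and are not tautologies. For each clause
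$C$, let $U_C$ have one element for each satisfying assignment of the
variables of $C$. The disjoint sets $U_C$ form the first partition.

A {\it link} consists of two clauses $C,C'$ and a variable $v$ which
they share. It splits $U_C\cup U_{C'}$ into two new blocks. One
consists of the elements of $U_C$ with $v$ true and the elements of
$U_{C'}$ with $v$ false, and the other consists of the rest. Suppose
$D$ has exactly one element in each of $U_C$ and $U_{C'}$. Then it
meets both new blocks once if and only if these two elements agree on
$v$.

Each clause is in fewer than $3B$ links. So the links can be colored
greedily with $6B$ colors such that links of one color have no common
clause. Each color gives a partition, consisting of the new blocks of
its links and the sets $U_C$ of the remaining clauses.

The restrictions of a satisfying assignment give (i). For (ii), call a
block $Q$ bad if $|Q\cap D|\ne1$. Delete every clause $C$ such that
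$U_C$ is bad or $C$ is in a link with a bad block. Each bad block
accounts for at most two deletions. On the remaining clauses, $D$
selects pairwise consistent satisfying assignments. So at least
$\eta N$ clauses were deleted, and the $\Delta$ partitions together
have at least $\eta N/2$ bad blocks.
\end{proof}

The instance of DSHP depends on an integer $h$ which divides $N$. Let
$T=\lfloor2\pi N\rfloor$, and divide the blocks of each partition into
$N/h$ ordered groups of $h$ blocks.
\begin{itemize}
\item The assets are the elements of $U$, with $c_i=1$, and $T$
auxiliary assets, with $c_i=V_S$. We take $k=n$.
\item Choose a partition and two patterns
$\omega,\omega'\in\{b,-a\}^h$, and give each group one of the two
patterns. This assigns a return $z_Q$ to each block $Q$ of the
partition. Let $u$ be the number of blocks with $z_Q=b$. Every such
choice with $u\le T$ is a scenario.
\item In this scenario the assets of block $Q$ have value $1+z_Q$.
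The first $u$ auxiliary assets have value $V_S$, and the others have
value $V_L$.
\end{itemize}
The instance is three-valued, with $n\le9N$ and
$m\le\Delta4^h2^{N/h}$. By \eqref{eq:drop} we may assume that the
auxiliary assets are held. Let $D\subseteq U$ be the other held assets,
and put $d_Q=|Q\cap D|-1$. Since $\sum_Qz_Q=wu-aN$, the revenue in the
scenario above is
\begin{equation}\label{eq:rev}
|U|+\sum_Qz_Q(1+d_Q)+TV_L-wu=R^*+\langle z,d\rangle ,
\end{equation}
where $R^*=|U|-aN+TV_L$ is the same for all scenarios. Moreover
$TV_L=TV_S+Tw\le2N(1-a)+2aN$, so $0\le R^*\le9N$.

\begin{theorem}\label{thm:time}
Assume Gap-ETH. There is a constant $\alpha_2>0$, independent of the
values, with the following property. For all $V_S,V_M,V_L$ and
$0<\eps\le\alpha_2\kappa$, no $(1-\eps)$-approximation algorithm for
worst-scenario DSHP with these three values runs in time
$O\big((nm)^{\alpha_2\sigma^2/\eps^2}\big)$. This holds even for $k=n$.
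\end{theorem}
\begin{proof}
Let $\beta=\eta_0/(4\Delta)$ and
$h=\lfloor(\beta\sigma/(400\eps))^2\rfloor$. We have
$\sigma^2/\eps^2\ge1/(\alpha_2^2\pi(1-\pi))$. So for small $\alpha_2$,
\begin{equation}\label{eq:h}
h\pi(1-\pi)\ge(600/\beta)^2,\quad\text{and in particular}\quad
h\sigma^2\ge w^2 .
\end{equation}
Take a formula with at least $h$ clauses, and add fewer than $h$
clauses on new variables so that their number $N$ is divisible by $h$.
This at most doubles the number of clauses, and the violated fraction
in the unsatisfiable case remains at least $\eta_0/2$. Build the
instance above.

If the formula is satisfiable, Lemma \ref{lem:part}(i) and
\eqref{eq:rev} give a decision with revenue $R^*$ in every scenario.

Suppose it is not, and fix any $D$. By Lemma \ref{lem:part}(ii), some
partition has $\|d\|^2\ge\beta N$. Also $|d_Q|\le7$ for all $Q$. Let
$d^G$ be the restriction of $d$ to group $G$. Let the entries of
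$\omega,\omega'$ be independent copies of $\xi$, and put
\[
Z=\sum_G\min\{\langle\omega,d^G\rangle,\langle\omega',d^G\rangle\}.
\]
This is the value of $\langle z,d\rangle$ when every group receives the
pattern which is worse for $D$.

The variable $W_G=\langle\omega-\omega',d^G\rangle$ has variance
$2\sigma^2\|d^G\|^2\le98\sigma^2h$, and its summands are bounded by
$7w$. Lemma \ref{lem:four} and \eqref{eq:h} give
\[
\E|W_G|\ge\frac{2\sigma^2\|d^G\|^2}{\sqrt{343\,\sigma^2h}}
\ge\frac{2\sigma\|d^G\|^2}{19\sqrt h}.
\]
Both inner products in each minimum have mean zero. Writing
$\Gamma=\sigma N/\sqrt h$, we obtain
\[
\E Z=-\frac12\sum_G\E|W_G|\le-\frac{\beta\Gamma}{19}.
\]

We still have to respect the condition $u\le T$. Let $F$ be the event
that $\omega$ or $\omega'$ has more than $2\pi h$ entries equal to $b$.
Chebyshev's inequality gives $\Pr[F]\le2/(\pi h)$. Each term of $Z$ has
second moment at most $98\sigma^2h$, so $(\E Z^2)^{1/2}\le10\Gamma$. By
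the Cauchy--Schwarz inequality and \eqref{eq:h},
\[
\E[|Z|\mathbf 1_F]\le\frac{15\Gamma}{\sqrt{\pi h}}\le\frac{\beta\Gamma}{38}.
\]
Hence some pair $\omega,\omega'$ outside $F$ has
$Z\le-\beta\Gamma/38<-10\eps N$. This pair gives $u\le T$, so it
defines a scenario. By \eqref{eq:rev}, the revenue in that scenario is
less than $R^*-10\eps N<(1-\eps)R^*$.

A $(1-\eps)$-approximate decision thus distinguishes the two cases.
Suppose it can be found in time $O((nm)^E)$ with
$E=\alpha_2\sigma^2/\eps^2$. Building the instance, running the
algorithm and evaluating its output take time
$2^{(E+1)N/h}\,\mathrm{poly}(N)$. We have
$E/h\le2\alpha_2(400/\beta)^2$ and
$1/h\le2\alpha_2^2(400/\beta)^2$. For small $\alpha_2$ this gives
$(E+1)/h<\delta_0/4$, which contradicts Gap-ETH.
\end{proof}

The theorem also holds for the largest revenue that is reached with
probability at least $q$, for any fixed rational $q\in(0,1)$. Give the
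scenarios above equal probabilities with sum $q$, and add a scenario of
probability $1-q$ in which every asset has value $V_S$. This objective
then equals the minimum over the original scenarios.

For fixed $V_S$ and $V_M$, the exponent in Theorem \ref{thm:time} grows
linearly with $V_L$. When $V_L$ is unbounded, no polynomial-time
algorithm has a better constant ratio than the two decisions of
Proposition \ref{prop:two}, unless P$=$NP. To show this we use the
following result of Dinur, Guruswami, Khot and Regev \cite{DGKR05}, with
vertex weights removed by replication. For every $\eta>0$ it is NP-hard
to decide whether a hypergraph on $\nu$ vertices has an independent set
of size at least $(1-\eta)\nu$, or none of size greater than $\eta\nu$.
Here a set is independent if it contains no edge.

\begin{proposition}\label{prop:np}
Fix $V_S<V_M$, and let $V_L$ be part of the input. Three-valued
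worst-scenario DSHP can be approximated within $V_M/(2V_M-V_S)$ in
polynomial time, and every larger constant ratio is NP-hard to achieve.
\end{proposition}
\begin{proof}
The stated ratio is $1/(1+a)$. Since $\kappa<a$, Proposition
\ref{prop:two} attains it.

Given a hypergraph with $\nu\ge2$ vertices, take one asset with $c_i=1$
for each vertex, and one auxiliary asset with $c_i=V_S$. Let $k=n=\nu+1$
and $V_L=V_S+a\nu$. For each edge $e$, there is a scenario in which the
assets of $e$ have value $V_L$. In one more scenario the auxiliary
asset has value $V_L$. All other second-stage values are $V_S$. Selling
a vertex set $X$ earns $nV_S+a|X|+a\nu|e\setminus X|$ in the scenario
of $e$, and $nV_S+a|X|+a\nu$ in the last scenario.

An independent set of size at least $(1-\eta)\nu$ guarantees
$nV_S+(2-\eta)a\nu$. A set which contains an edge, or has size at most
$\eta\nu$, guarantees at most $nV_S+(1+\eta)a\nu$. As $\eta\to0$ and
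$\nu\to\infty$, the quotient tends to $(V_S+a)/(V_S+2a)=1/(1+a)$.
\end{proof}

\section{The Approximation Algorithm}\label{sec:aa}
We now construct menus which match Theorems \ref{thm:size} and
\ref{thm:time}. The values may be anywhere in $\{V_S\}\cup[V_M,V_L]$.

The algorithm guesses a few facts about an unknown decision $X$, takes
the shortest fractional decision consistent with them, and rounds it.
The number of guesses is bounded by an energy increment argument, as in
the weak regularity lemma \cite{FK99}. Fixing some assets by
enumeration before rounding is also used in \cite{ZGDS}. Here the
rounding has to succeed in all scenarios together, and the threshold
for fixing an asset will depend on $|X|$.

Let $S_{j\theta}=\{i:f_{ij}>\theta\}$, and let $\mathcal S$ be the
family of all nonempty sets of this form. Then $|\mathcal S|\le nm$, and
\begin{equation}\label{eq:level}
R_j(X)=c(X)+\int_0^\Lambda\min\{k-|X|,\,|S_{j\theta}\setminus X|\}\,d\theta .
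\end{equation}
For rational $0<\eps<1$, put $\gamma=\eps/6$,
$K=\lceil8\Lambda/\gamma^2\rceil$ and $\ell=\lceil\log_2(4nm)\rceil$.
For an integer $t>K$, put
\[
L=\frac{\Lambda\ell}{\gamma^2t},\qquad
\delta=\begin{cases}1&\text{if }L\le8,\\
4^{-\lceil L\rceil}&\text{if }L>8.\end{cases}
\]

\begin{lemma}\label{lem:round}
Let $t>K$, $H\subseteq A$ and $y\in[0,1]^A$. Suppose that $y(A)=t$,
$\langle c,y\rangle\ge t$, and $y_i\le\delta$ for $i\notin H$. In
polynomial time one can find $Y\subseteq\{i:y_i>0\}$ such that
$|Y|\le t$, $c(Y)\ge(1-3\gamma)\langle c,y\rangle$, and
\begin{equation}\label{eq:round}
|S'\cap Y|\le(1-2\gamma)y(S')+\gamma|S'|+\gamma t/\Lambda
\end{equation}
for every $S\in\mathcal S$, where $S'=S\setminus H$.
\end{lemma}
\begin{proof}
Include each $i$ in $Y$ independently with probability
$q_i=(1-2\gamma)y_i$, and let $Y_i$ be its indicator. Put
$\lambda=\gamma L$. We claim that
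$\E e^{\lambda(Y_i-q_i)}\le e^{\lambda\gamma}$ for $i\notin H$. If
$L\le8$, Hoeffding's lemma gives the bound
$e^{\lambda^2/8}\le e^{\lambda\gamma}$. If $L>8$, then $q_i\le e^{-L}$
and $\lambda\le L/2$, so
\[
\ln\E e^{\lambda(Y_i-q_i)}\le q_i(e^\lambda-1-\lambda)
\le\tfrac12e^{-L}\lambda^2e^\lambda
\le\lambda\gamma\cdot\tfrac12Le^{-L/2}\le\lambda\gamma .
\]
Now define
\begin{align*}
\Phi={}&\sum_{S\in\mathcal S}
\exp\Big(\lambda\big(|S'\cap Y|-q(S')-\gamma|S'|-\gamma t/\Lambda\big)\Big)\\
&+\frac{(|Y|-q(A))^2}{\gamma^2t^2}
+\frac{(c(Y)-\langle c,q\rangle)^2}{\gamma^2\langle c,y\rangle^2}.
\end{align*}
By the claim, each exponential has mean at most
$e^{-\lambda\gamma t/\Lambda}=e^{-\ell}\le1/(4nm)$. The variances of
$|Y|$ and $c(Y)$ are at most $t$ and $\Lambda\langle c,y\rangle$. So
each of the last two terms has mean at most
$\Lambda/(\gamma^2t)\le\frac18$, and $\E\Phi\le\frac12$.

Every conditional expectation of $\Phi$, given some of the $Y_i$, has an
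explicit formula. Since $\lambda\le\ell$, it can be evaluated within
$1/(8n)$ in polynomial time. The method of conditional expectations,
applied to the assets with $y_i>0$, therefore finds $Y$ with $\Phi<1$.
Each term of $\Phi$ is then less than $1$, which gives all the required
inequalities.
\end{proof}

\begin{algorithm}
\caption{A strong $(1-\eps)$-menu for DSHP}
\begin{algorithmic}[1]
\STATE Put every decision of size at most $K$ in the menu.
\STATE For all integers $t,C$ with $K<t\le k$ and $t\le C\le\Lambda t$,
explore a tree whose nodes are pairs $(P,H)$. The root has
$P=\{y\in[0,1]^A:y(A)=t,\ \langle c,y\rangle\ge C\}$ and $H=\emptyset$.
Discard nodes with empty $P$. At any other node, let $y$ be the point
of $P$ of least Euclidean norm, and apply line 3 or line 4.
\STATE If $y_i>\delta$ for some $i\notin H$, take the first such $i$.
Create two children by adding $i$ to $H$ and adding the constraint
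$y_i=0$ or $y_i=1$ to $P$. This is an {\it asset step}.
\STATE Otherwise put the set $Y$ of Lemma \ref{lem:round} in the menu.
If fewer than $K$ set steps lead to this node, create a child for each
$S\in\mathcal S$ and $u\in\{0,\dots,n\}$ by adding the constraint
$y(S)=u$ to $P$. This is a {\it set step}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
If all values lie in $\{V_S\}\cup[V_M,V_L]$, Algorithm 1
deterministically computes a strong $(1-\eps)$-menu of size
$(nm)^{O(\Lambda/\eps^2)}$. Its running time is
$(nm)^{O(\Lambda/\eps^2)}$ times a polynomial in the input length.
\end{theorem}
\begin{proof}
Let $y$ and $y'$ be the least-norm points of a node and of its child.
Since $y'$ lies in the convex set $P$, we have
$\langle y,y'-y\rangle\ge0$, and hence
\begin{equation}\label{eq:energy}
\|y'\|^2\ge\|y\|^2+\|y'-y\|^2 .
\end{equation}
At every node, $\|y\|^2\le y(A)=t$.

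We first count the nodes. For given $t$ and $C$, each node determines
the type of the next step. A node is therefore specified by its
sequence of pairs $(S,u)$ together with the binary string of its asset
steps. There are $(nm)^{O(K)}$ such sequences. If $L\le8$, there are no
asset steps. Suppose $L>8$. The string has length at most $n$. It has
at most $t$ ones because $y(A)=t$, and at most $t/\delta^2$ zeros by
\eqref{eq:energy}. So the number of strings is at most
\[
(n+1)\sum_{i\le t}\binom{2t/\delta^2}{i}\le(n+1)\Big(\frac{2e}{\delta^2}\Big)^t
=(n+1)\,2^{O(Lt)}=(nm)^{O(\Lambda/\gamma^2)}.
\]
There are at most $\Lambda n^2$ trees, and line 1 lists at most
$(n+1)^K$ decisions. The work at a node consists of a convex quadratic
program, which is solvable in polynomial time \cite{KTK79}, and at most
one rounding. This proves the bounds on size and time.

Now let $X$ be a decision. By \eqref{eq:drop} we may assume that
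$c_i\ge1$ for all $i\in X$. By line 1 we may assume that $t=|X|>K$. Let
$C=\lfloor c(X)\rfloor$. Then $t\le C\le\Lambda t$ and
$C\ge(1-\gamma)c(X)$.

In the tree of $t$ and $C$, we follow a path on which $P$ always
contains the indicator vector of $X$. At an asset step, take the child
which agrees with $X$. At any other node, stop if
\begin{equation}\label{eq:stop}
y(S')\le|S'\cap X|+\gamma|S'|+\gamma t/\Lambda
\end{equation}
for all $S\in\mathcal S$, where $S'=S\setminus H$. If some $S$ violates
\eqref{eq:stop}, take the set step $(S,|S\cap X|)$. The new point
satisfies $y'(S')=|S'\cap X|$, because it agrees with $X$ on $H$.
Therefore
\[
\|y'-y\|^2\ge\frac{(\gamma|S'|+\gamma t/\Lambda)^2}{|S'|}
\ge\frac{4\gamma^2t}{\Lambda}.
\]
By \eqref{eq:energy}, the path has at most $\Lambda/(4\gamma^2)<K$ set
steps, so the child we need always exists. It has at most $n$ asset
steps. Hence it stops at a node where \eqref{eq:stop} holds.

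Let $Y$ be the set put in the menu at that node. We have
$|Y|\le t\le k$ and $c(Y)\ge(1-3\gamma)C\ge(1-4\gamma)c(X)$. From
\eqref{eq:round} and \eqref{eq:stop},
\[
|S'\cap Y|\le(1-2\gamma)|S'\cap X|+2\gamma|S'|+2\gamma t/\Lambda ,
\]
that is, $|S'\setminus Y|\ge(1-2\gamma)|S'\setminus X|-2\gamma t/\Lambda$.
Also $Y\cap H\subseteq X$, since $y$ agrees with $X$ on $H$. So for
every $S\in\mathcal S$,
\[
|S\setminus Y|\ge(1-2\gamma)|S\setminus X|-2\gamma t/\Lambda .
\]
Substituting in \eqref{eq:level} and using $t\le c(X)$, we obtain for
every $j$
\begin{align*}
R_j(Y)&\ge(1-4\gamma)c(X)+(1-2\gamma)\big(R_j(X)-c(X)\big)-2\gamma t\\
&\ge(1-6\gamma)R_j(X)=(1-\eps)R_j(X).\qedhere
\end{align*}
\end{proof}

Evaluating all members of the menu gives a polynomial-time
approximation scheme for worst-scenario revenue, and for every
quantile, whenever $V_L/V_M$ is bounded. We finish by comparing its
exponent with the lower bounds.

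\begin{corollary}
Fix $V_S,V_M,V_L$ and consider three-valued instances. For all
sufficiently small $\eps$, the following are $(nm)^{\Theta(1/\eps^2)}$
in the worst case: the least size of a strong $(1-\eps)$-menu, the
least size of a weak $(1-\eps)$-menu, and, under Gap-ETH, the time
needed to approximate worst-scenario DSHP within $1-\eps$. If
$2V_S\le V_M\le V_L/2$, all three exponents are
$\Theta(\Lambda/\eps^2)$, and neither the implied constants nor the
range of $\eps$ depend on the values.
\end{corollary}
\begin{proof}
Combine Theorems \ref{thm:size}, \ref{thm:time} and \ref{thm:alg}.
Under the last hypothesis $a\ge\frac12$ and $b\ge\Lambda/2\ge1$, so
$\sigma^2\ge\Lambda/4$ and $\kappa\ge\frac13$.
\end{proof}

\section{Conclusion}\label{sec:final}
With three values, the scenario-by-scenario ratio $V_M/V_L$ of
\cite{Du14} can be raised to $1-\kappa$ by adding one decision, and no
further with $m^{o(1)}$ decisions. For fixed values, ratio $1-\eps$ is
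possible with polynomially many decisions. When the values are
separated by factors of at least two and $\eps$ is small, the degree of
this polynomial has order $V_L/(V_M\eps^2)$. Under Gap-ETH, so does the
degree of the best running time for worst-scenario revenue.

Two questions remain. When the three values are close together,
$\sigma^2$ is much smaller than $\Lambda$, and we have not determined
how the exponent depends on the values in that range. We also do not
know the least exponent of $m$ that suffices for a ratio just above
either threshold of Theorem \ref{thm:threshold}.

\end{document}
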